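\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}

\title{A Characterization of the Controls Forced by Polyhedral\\
Linear-Quadratic Sweeping Problems With Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how irregular the optimal controls of a sweeping process can be forced to be when the drift is affine, the sweeping set is polyhedral, the mixed and endpoint constraints are affine, and the cost is convex quadratic. A bounded measurable function is the common first component of all optimal controls of some solvable problem in this class if and only if it satisfies a nontrivial homogeneous linear differential equation with constant coefficients on a dense open set. When non-regular mixed constraints are allowed, a half-space suffices as sweeping set. For the regular constraints $|u_i|\le1$, we construct one problem over a half-space which forces, as its initial state varies, every measurable function bounded by one and vanishing outside a closed nowhere dense set. Up to countably many points, that set is also the boundary of the set of contact times. The costs in these constructions are not strictly convex in the control.
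\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the regularity of optimal solutions of a controlled sweeping process with mixed state/control constraints. On the time interval $[0,1]$, the problem reads
\begin{align*}
(P)\quad\text{Minimize}\quad & g(x(1))+\int_0^1L(x(t),u(t))\,dt\\
\text{s.t.}\quad & \dot x(t)\in f(x(t),u(t))-N_C(x(t))\quad\text{a.e.},\\
& x(0)=x_0,\qquad x(1)\in C_1,\\
& h(x(t),u(t))\le0\quad\text{a.e.}
\end{align*}
The state $x$ is absolutely continuous with values in $C\subset\R^n$, the control $u$ belongs to $L^\infty([0,1];\R^m)$, and $N_C$ is the normal cone of convex analysis. We take very simple data: $f$ and $h$ are affine, $C$ and $C_1$ are polyhedra, and $L$ and $g$ are convex quadratic functions. We ask which functions can be forced to appear as components of the optimal control, for regular and for non-regular mixed constraints.

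When $C=\{\psi\le0\}$, \citet{CKS} rewrite the sweeping term as
\begin{equation}\label{eq:reform}
\dot x=f(x,u)-v\nabla\psi(x),\qquad \psi(x)\le0,\qquad v\ge0,\qquad v\,\psi(x)=0,
\end{equation}
and treat the last relation as a non-regular mixed constraint. Its derivative in $v$ is $\psi(x)$. Its rank therefore changes at the \emph{junction times}, that is, on the boundary of the contact set $I_\psi=\{t:\psi(x(t))=0\}$. Optimality conditions for non-regular constraints involve charges \citep{BdP} or measures carried by the non-regular times \citep{DO}. The recent nondegeneracy analysis of \citet{BC} pays particular attention to constraints that lose regularity at the initial or final instant. It is thus natural to ask how large the set of junction times can be, and how the control behaves on it.

Sweeping processes go back to \citet{Moreau}. Necessary conditions for their optimal control are given, among others, by \citet{BK}, \citet{AC}, \citet{dPFS}, \citet{CMN} and \citet{BRB}. Regularity has been studied mostly for ordinary control systems. \citet{Hager} proves Lipschitz continuity of optimal controls under strong convexity and an independence condition on the constraints. Solutions with a simple piecewise structure are obtained for classes of continuous linear programs by \citet{Pullan} and \citet{SW}. Linear dynamics can force infinitely many switchings or junctions \citep{Fuller,Robbins,Wang}, but in those examples the exceptional times are countable. They are also countable for generic single-input time-optimal problems \citep{BS}.

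The closest predecessor of this work is \citet{Sussmann}. He shows that every measurable control with values in $[-1,1]$ is time-optimal for some $C^\infty$ single-input system, built from that control. For analytic single-input systems, he shows that every reachable state is reached by a control that is analytic on a dense open set; see also \citet[Problem I]{Agrachev}.

We prove a statement of the second kind for $(P)$, with exponential polynomials in place of analytic functions. Our main result is its exact converse: \emph{no other restriction exists}, even for the dynamics $\dot x\in u-N_C(x)$ with $C$ a half-space. In particular, a component of the control can be prescribed arbitrarily on a Cantor set of measure close to one. This last conclusion holds for one fixed problem with regular constraints, in which only the initial state varies. The only nonconvex ingredient in these problems is the scalar relation $v\psi(x)=0$ in \eqref{eq:reform}.

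The construction starts from a sharp integral inequality for one flat wall. Its equality cases are families of pulses of fixed shape and arbitrary size and position. We show that affine constraints make a sequence of pulses carry out the iteration of any bounded piecewise affine relation. Storing a table in the digits of a real number and reading it with a piecewise affine map is an idea from analog computation \citep{KCG,SS}. Performing infinitely many steps in geometrically shrinking time is used by \citet{AM}. We also use the ``big-$M$'' device of integer programming and the minimum-norm property of splines \citep{Holladay}.

Section \ref{sec:assumptions} lists the assumptions. Sections \ref{sec:regular} and \ref{sec:nonregular} state the results for regular and non-regular constraints. Section \ref{sec:construction} contains the construction, and Section \ref{sec:necessity} proves the necessity part of the characterization. Open questions are collected at the end.

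{\bf Notation.} We write $\chi_F$ and $|F|$ for the indicator function and the Lebesgue measure of $F\subset[0,1]$, and $\partial F$ for its boundary in $[0,1]$. Inequalities between vectors, their minima and maxima, and the fractional part $\operatorname{fr}(\cdot)$ are taken componentwise. For a real polynomial $Q$, the equation $Q(d/dt)\phi=0$ is understood in the sense of distributions. Integrals without limits are over $[0,1]$.

\section{Assumptions}\label{sec:assumptions}

All problems $(P)$ below satisfy the following hypotheses.
\begin{itemize}
\item[H1] The map $f:\R^n\times\R^m\to\R^n$ is affine.
\item[H2] The sets $C$ and $C_1$ are convex polyhedra, and $x_0\in C$.
\item[H3] The map $h$ has finitely many components $h^j$, all of them affine.
\item[H4] The functions $L$ and $g$ are convex polynomials of degree at most two.
\end{itemize}
Hypothesis H3 allows affine equalities and pure state constraints. Optimality always means global optimality.

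We call $(P)$ \emph{elementary} if $m=n$, $f(x,u)=u$ and $C=\{x:x_n\ge0\}$. In that case $\psi(x)=-x_n$ and $I_\psi=\{t:x_n(t)=0\}$.

\begin{definition}
Problem $(P)$ \emph{forces} $\phi\in L^\infty(0,1)$ if it has an optimal process and $u_1=\phi$ a.e.\ for every optimal process $(x,u)$.
\end{definition}

\section{Regular mixed constraints}\label{sec:regular}

\begin{definition}
The mixed constraints are \emph{regular} if, at each point where $h\le0$, the gradients $\nabla_uh^j$ of the active components are linearly independent.
\end{definition}

The constraints $-1\le u_i\le1$ are regular, and the first theorem needs no others.

\begin{theorem}\label{thm:regular}
There exist $n$ and nonnegative convex quadratic functions $L$ and $g$ with rational coefficients such that the elementary problem
\[
\text{minimize }\ g(x(1))+\int L(x,u)\,dt,\qquad
\dot x\in u-N_C(x),\quad |u_i|\le1,\quad x(0)=x_0,
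\]
with free right endpoint, has the following property. For every closed nowhere dense set $F\subset[0,1]$ and every measurable $\phi$ with $|\phi|\le\chi_F$, there is an initial state $x_0$ for which:
\begin{itemize}
\item[1.] the problem forces $\phi$;
\item[2.] all optimal processes have the same contact set $I_\psi$, and $\partial I_\psi$ is the union of $F$ and a countable set.
\end{itemize}
\end{theorem}

The proof is given in Section \ref{sec:construction}. The boundary of a closed set is always closed and nowhere dense, so assertion 2 covers every possible set of junction times, up to a countable set.

Let $e_N(\phi)$ be the $L^1$ distance from $\phi$ to the step functions with at most $N$ pieces, the breakpoints being free.

\begin{corollary}\label{cor}
For the problem of Theorem \ref{thm:regular}, the following hold.
\begin{itemize}
\item[a)] Given a measurable $\phi:[0,1]\to[-1,1]$ and $\varepsilon>0$, there is an $x_0$ for which every optimal control has $u_1=\phi$ outside a set of measure less than $\varepsilon$.
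\item[b)] Given positive numbers $\delta_N\to0$, there is an $x_0$ for which every optimal control satisfies $\limsup_N e_N(u_1)/\delta_N=\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), apply the theorem to $\phi\chi_F$, where $F$ is a Cantor set with $|F|>1-\varepsilon$.

For b), fix a Cantor set $F$ of positive measure, and give $X=\{\phi:|\phi|\le\chi_F\}$ the complete $L^1$ metric. The step functions with at most $N$ pieces and values in $[-1,1]$ form a compact set. Hence $X_j=\{\phi\in X:e_N(\phi)\le j\delta_N\text{ for all }N\}$ is closed and totally bounded. It has empty interior in $X$, because the functions $(1-\eta)\phi+\eta\chi_F\sin kt$, $k\ge1$, have no convergent subsequence when $0<\eta<1$. By Baire's theorem some $\phi\in X$ lies in no $X_j$, and the theorem forces it.
\end{proof}

\section{Non-regular mixed constraints}\label{sec:nonregular}

We now allow arbitrary affine constraints. The forced functions can then be described exactly.

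\begin{theorem}\label{thm:main}
For $\phi\in L^\infty(0,1)$, the following are equivalent.
\begin{itemize}
\item[a)] Some problem $(P)$ satisfying H1--H4 forces $\phi$.
\item[b)] Some elementary problem satisfying H1--H4, with cost $\int u_1^2\,dt$, forces $\phi$.
\item[c)] There are a nonzero real polynomial $Q$ and a dense open set $O\subset(0,1)$ such that $Q(d/dt)\phi=0$ on $O$.
\end{itemize}
In b), all data other than $x_0$ can be chosen to depend only on $Q$ and on a bound for $|\phi|$.
\end{theorem}

Condition c) says nothing about $\phi$ outside $O$, and it imposes no matching between different components of $O$.

In Theorems \ref{thm:regular} and \ref{thm:main}, the function $\phi$ is encoded in the digits of $x_0$. A large junction set does not require such an initial state.

\begin{theorem}\label{thm:rational}
For every $\varepsilon>0$ there is an elementary problem satisfying H1--H4, with rational data, a linear cost and $x_0=0$, which has optimal processes and for which each of them satisfies $|\partial I_\psi|>1-\varepsilon$.
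\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item With non-regular constraints, the contact set and the values of $u_1$ on $F$ can be imposed on all \emph{admissible} processes (Proposition \ref{prop:pin}). In that setting, no choice of cost removes the irregularity.
\item The initial states used for Theorem \ref{thm:regular} lie in a bounded set, and so do all trajectories issuing from them. The half-space may therefore be replaced by a smooth compact convex set that coincides with it in a large ball.
\item We do not try to make the dimension small, and we do not claim that the examples are stable under perturbation of the data.
\end{itemize}
\end{remark}

\section{Proof of Theorems \ref{thm:regular} and \ref{thm:rational}, and of sufficiency in Theorem \ref{thm:main}}\label{sec:construction}

We proceed in six steps.

\step{1) Specifications.}

A \emph{signal} is a bounded measurable real function on $[0,1]$. A \emph{specification} lists finitely many unknown signals, each declared to be a state or a control. States are Lipschitz, and each has its derivative among the controls. The specification
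\begin{itemize}
\item prescribes the initial value of every state, which is zero unless stated otherwise;
\item requires some of the states to vanish at $t=1$;
\item imposes, a.e., finitely many affine inequalities with constant coefficients on the signals;
\item imposes, on one state $s$ and one control $v$, the condition
\begin{equation}\label{eq:comp}
s\ge0,\qquad v\ge0,\qquad sv=0\quad\text{a.e.}
\end{equation}
\end{itemize}
If $E$ is an affine expression in the signals, the condition $\int E\,dt=\omega$ is allowed. It is expressed by a state with derivative $-E$, initial value $\omega$ and final value $0$.

Every specification is the constraint system of an elementary problem. Indeed, give a primitive to each control that is not yet the derivative of a state. Then add a last state $x_n$ and a last control $u_n$, subject to
\[
\dot x_n\in u_n-N_{[0,\infty)}(x_n),\qquad x_n=s,\qquad u_n=\dot s-v .
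\]
Under the two equalities, the inclusion reads $-v\in N_{[0,\infty)}(s)$, which is \eqref{eq:comp}. The contact set is $\{s=0\}$.

\step{2) Pulses.}

Take states $\theta^+,\theta^-\ge0$, put $\theta=\theta^+-\theta^-$, require $s$, $\theta^+$ and $\theta^-$ to vanish at $t=0$ and $t=1$, and impose
\begin{equation}\label{eq:pulse}
\dot\theta=v-1,\qquad v\le2,\qquad|\dot s|\le1,\qquad\int(\theta^++\theta^--2s)\,dt=0 .
\end{equation}
A \emph{pulse of size} $\ell>0$ is an interval $[a,a+4\ell]\subset[0,1]$. Its four consecutive quarters are denoted by $\q_1,\dots,\q_4$. The \emph{tent} over an interval is the distance to its complement in $\R$.

\begin{lemma}\label{lem:pulse}
The solutions of this specification correspond exactly to the families of pulses with disjoint interiors, as follows. On each pulse, $\theta^+$, $s$ and $\theta^-$ are the tents over $\q_1\cup\q_2$, $\q_2\cup\q_3$ and $\q_3\cup\q_4$, respectively. They vanish outside the pulses, and $v=1+\dot\theta$.
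\end{lemma}

\begin{proof}
Each such family gives a solution, since the three tents have the same area $\ell^2$ and $v=0$ on $\q_2\cup\q_3$.

Conversely, take a solution, and let $(\alpha,\beta)$ be a component of $\{s>0\}$, of length $2\ell$. There $v=0$, so $\dot\theta=-1$ and
\[
\int_\alpha^\beta s\,dt\le\ell^2\le\int_\alpha^\beta|\theta|\,dt .
\]
Equality holds throughout only if $s$ is the tent over $(\alpha,\beta)$ and $\theta$ vanishes at the midpoint. Since $\theta(0)=\theta(1)=0$, we have $\int|\theta|\dot\theta\,dt=0$. Hence
\begin{align*}
\int(\theta^++\theta^-)\,dt&\ge\int|\theta|\,dt=\int|\theta|(2-v)\,dt\\
&=2\int_{\{s>0\}}|\theta|\,dt+\int_{\{s=0\}}|\theta|(2-v)\,dt\ \ge\ 2\int s\,dt .
\end{align*}
By \eqref{eq:pulse}, all these inequalities are equalities. So $\theta^\pm$ are the positive and negative parts of $\theta$, and $\dot\theta=1$ a.e.\ on $\{s=0,\ \theta\ne0\}$. Moreover, on each component as above, $s$ is the tent, $\theta(\alpha)=\ell$ and $\theta(\beta)=-\ell$.

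Let $a$ be the last zero of $\theta$ before $\alpha$. No component of $\{s>0\}$ meets $(a,\alpha)$, because $\theta$ would be negative at its right endpoint. Thus $\dot\theta=1$ on $(a,\alpha)$, and $a=\alpha-\ell$. Symmetrically, $s=0$ and $\dot\theta=1$ on $(\beta,\beta+\ell)$. The signals therefore have the stated form on the pulse $[\alpha-\ell,\beta+\ell]$.

The two open halves of this pulse are components of $\{\theta\ne0\}$, and each determines the pulse. Hence different pulses have disjoint interiors. Finally, every component of $\{\theta\ne0\}$ meets $\{s>0\}$, since otherwise $\theta$ would increase strictly between two zeros. So $\theta=0$ outside the pulses.
\end{proof}

\step{3) Operations on a pulse.}

Put
\[
\gamma=\theta^++s+\theta^-,\qquad\sigma_1=-\sigma_2=\dot\theta^+,\qquad\sigma_3=-\sigma_4=\dot\theta^- .
\]
On a pulse $[a,b]$ of size $\ell$ we have $\gamma(t)=\min\{t-a,\ell,b-t\}$, and $\gamma=0$ elsewhere. The signal $\sigma_j$ equals $1$ on the $j$-th quarter of every pulse and is nonpositive a.e.\ elsewhere.

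Fix an integer $K\ge1$. For an affine expression $E$, the phrase ``$E=0$ on $\q_j$'' will stand for the pair of affine inequalities
\[
|E|\le K(1-\sigma_j).
\]
They imply that $E$ vanishes on the $j$-th quarter of every pulse. Conversely, they hold if $E$ vanishes there and $|E|\le K$ everywhere. The consequences that we draw from our constraints are valid for every $K$. The explicit solutions that we exhibit are bounded independently of $K$, and $K$ is chosen at the end so that they satisfy the constraints.

A \emph{cell} is a state $Z$ such that $|Z|\le K\gamma$, and $\dot Z=0$ on $\q_2$ and $\q_3$. On a given pulse it vanishes at both ends and equals a constant $\ell z$ on $\q_2\cup\q_3$. We call $z$ its \emph{content} on that pulse. Any contents bounded by $K$ are realized by the \emph{standard} choice $Z=z\gamma$ on each pulse. The expression $\gamma$ serves as a cell of content $1$. We use three operations, each acting on all pulses at once.

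\begin{itemize}
\item[(A)] \emph{Comparing.} The constraint $\sum_i\alpha_iZ_i\le\alpha_0\gamma$ on cells implies $\sum_i\alpha_iz_i\le\alpha_0$ for their contents. For standard cells the converse holds too. In this way we impose affine inequalities on contents.

\item[(B)] \emph{Reading.} Let $\xi$ be an affine expression in the signals, and let $\bar\xi$ be its mean over the second quarter of a pulse. Given a cell $Z$, add a state $W$ with
\[
W=0\text{ on }\q_1,\qquad\dot W=\xi\text{ on }\q_2,\qquad W=Z\text{ on }\q_3 .
\]
Continuity of $W$ gives $z=\bar\xi$. Conversely, if $Z$ is standard and $z=\bar\xi$, we satisfy these conditions by extending $W$ as $Z$ on $\q_4$ and as zero outside the pulses. Reading a cell of content $z'$ produces the content $\ell z'$.

\item[(C)] \emph{Passing on.} A \emph{register} is a state $R$, together with cells $Z^{\rm in}$ and $Z^{\rm out}$, such that
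\[
\dot R=0\text{ on }\q_1,\qquad R=Z^{\rm in}\text{ on }\q_2\text{ and }\q_3,\qquad
\dot R=\dot Z^{\rm in}-\dot Z^{\rm out}\text{ on }\q_4 .
\]
On a pulse $[a,b]$ this gives
\begin{equation}\label{eq:register}
R(a)=\ell z^{\rm in},\qquad R(b)=\ell z^{\rm out}.
\end{equation}
With standard cells, $R$ is constant on the first three quarters and affine on the fourth.
\end{itemize}

\step{4) Trains of pulses.}

An \emph{automaton} is a finite list of polytopes $\Pi_2,\dots,\Pi_{\bar d}\subset\R^N\times\R^N$, numbered from $2$. A \emph{run from} $y^0$ is an infinite sequence of labels $d_k\in\{2,\dots,\bar d\}$ and points $y^k$, $k\ge1$, such that $(y^{k-1},y^k)\in\Pi_{d_k}$.

Fix also an \emph{input} $\xi$. This is a vector of $N$ affine expressions in $\gamma$ and in some external signals, which are bounded by a given constant. A \emph{train} is an infinite sequence of pulses of sizes $\ell_0,\ell_1,\dots$, each beginning where the previous one ends, such that
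\[
\ell_k=\ell_{k-1}/d_k\qquad(k\ge1)
\]
for the labels of some run from $y^0=\bar\xi$. Here $\bar\xi$ is computed on the first pulse, called the \emph{head}. A train fills an interval of length at most $8\ell_0$.

\begin{proposition}\label{prop:train}
The specification of Step 2 can be enlarged so that, for any given external signals, a family of pulses with disjoint interiors extends to a solution if and only if it is a disjoint union of trains. The enlarged specification has a control $G$ such that, in every solution, $\int G\,dt$ is the sum of the squares of the sizes of the heads. The extension can be chosen with all signals bounded by a constant depending only on the automaton and on the bound for the input. Rational polytopes and a rational input give rational coefficients.
\end{proposition}

\begin{proof}
\emph{The constraints.} Take a vector of $N$ cells with content $y$, and a vector of $N$ cells reading $\xi$. Take scalar registers $T$ and $S$ and a vector $Y$ of $N$ registers. Their outgoing contents are $1$, $\ell$ and $y$, where $\ell$ is obtained by reading $\gamma$. Denote their incoming contents by $\rho$, $\varsigma$ and $\eta$, and the incoming cell of $T$ by $Z_\rho$. Add a control $D$ with $|D|\le K\gamma$ and
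\[
D=0\text{ on }\q_1\text{ and }\q_3,\qquad D=3Z_\rho+\gamma/2\text{ on }\q_2,\qquad D=Z_\rho\text{ on }\q_4,
\]
and require
\begin{equation}\label{eq:budget}
T\ge0,\qquad T(0)=T(1)=0,\qquad\int(T-D)\,dt=0 .
\end{equation}
Next take cells with contents $\lambda_d\ge0$, for $d\in\{0,2,3,\dots,\bar d\}$. Using (A) and (B), impose
\begin{equation}\label{eq:moments}
\sum_d\lambda_d=1,\qquad\sum_dd\lambda_d=\rho,\qquad\ell\sum_dd^2\lambda_d=\varsigma .
\end{equation}
For every $d\ge2$, every affine inequality $E\le0$ defining $\Pi_d$, and $i=1,\dots,N$, impose by (A)
\begin{equation}\label{eq:logic}
E(\eta/d,y)\le K(1-\lambda_d),\qquad|y_i-\bar\xi_i|\le K(1-\lambda_0).
\end{equation}
Finally, require $|G|\le K\gamma$, let $G$ equal the cell with content $\lambda_0$ on $\q_2$, and let $G=0$ on the other quarters. Then $\int G\,dt$ is the sum of $\lambda_0\ell^2$ over all pulses.

\emph{Every solution consists of trains.} On a pulse, $T=\ell\rho$ on the first three quarters and $T=\ell+Z_\rho-\gamma$ on the fourth. So $T\le(K+1)\ell$ there, and $T$ and $D$ have the same integral over the pulse, namely
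\[
3\rho\ell^2+\ell^2/2+\int_{\q_4}Z_\rho\,dt .
\]
Since $D=0$ outside the pulses, \eqref{eq:budget} shows that $T=0$ a.e.\ outside them.

Suppose $T(t_0)>0$. Then $0<t_0<1$, and a neighborhood of $t_0$ is covered a.e.\ by pulses of size at least $T(t_0)/(2K+2)$. There are only finitely many such pulses. Consequently, if a pulse ends at $t_0$ then another begins there, and vice versa. By \eqref{eq:register}, $T$ is positive at the right end of every pulse, so every pulse has a successor.

Consider a pulse $[a,b]$ of size $\ell$. If $T(a)=0$, it has no predecessor and $\rho=0$. Then \eqref{eq:moments} gives $\lambda_0=1$, and \eqref{eq:logic} gives $y=\bar\xi$. If $T(a)>0$, it has a predecessor, of size $\kappa$ and with content $y^-$, say. Applying \eqref{eq:register} on both sides of $a$ yields
\[
\rho=\kappa/\ell,\qquad\varsigma=\kappa^2/\ell=\ell\rho^2,\qquad\eta=\rho y^- .
\]
By \eqref{eq:moments}, the probability distribution $(\lambda_d)$ has mean $\rho$ and variance zero. Hence $\rho\in\{2,\dots,\bar d\}$ and $\lambda_\rho=1$, and \eqref{eq:logic} gives $(y^-,y)\in\Pi_\rho$.

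Sizes at least double on passing to a predecessor. Going backwards from any pulse, we thus reach one without a predecessor, and it heads a train. The formula for $\int G\,dt$ follows, since $\lambda_0$ is $1$ on the heads and $0$ on the other pulses.

\emph{Every union of trains occurs.} On the $k$-th pulse of a train put $y=y^k$. For $k\ge1$ put $\rho=d_k$, $\varsigma=\ell\rho^2$ and $\eta=\rho y^{k-1}$. For $k=0$ put $\rho=\varsigma=0$ and $\eta=0$. Let $\lambda_\rho=1$, and let the other $\lambda_d$ vanish. Use standard cells, define the remaining new signals on the pulses as described above, and extend them by zero.

The registers are continuous where consecutive pulses meet. On each train, the cells, the reading states and the registers have a uniformly bounded Lipschitz constant, and they tend to zero at both ends. Their extensions by zero are therefore uniformly Lipschitz on $[0,1]$. All contents are bounded, since the polytopes and the input are. The integral identity in \eqref{eq:budget} holds pulse by pulse. All the constraints now hold once $K$ exceeds a constant depending only on the automaton and the bound for the input.
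\end{proof}

\step{5) Prescribing a trajectory on a nowhere dense set.}

\begin{proposition}\label{prop:pin}
Let $M\in\R^{k\times k}$, $0\ne b\in\R^k$ and $U>0$. There is a specification containing
\[
\dot\zeta=M\zeta+bu_1,\qquad\zeta(0)=0,\qquad|u_1|\le U,
\]
with the following property. Let $F\subset[0,1]$ be closed and nowhere dense, let $\phi$ be measurable with $|\phi|\le U$, and let $\zeta^\phi$ be the trajectory for $u_1=\phi$. Then the initial values of the states can be chosen in $[0,1]$ so that:
\begin{itemize}
\item[(i)] there is a solution with $u_1=\phi$, whose signals are bounded independently of $F$ and $\phi$;
\item[(ii)] every solution satisfies $\zeta=\zeta^\phi$ on $F$ and $u_1=\phi$ a.e.\ on $F$;
\item[(iii)] all solutions have the same set $\{s=0\}$, whose boundary is the union of $F$ and a countable set.
\end{itemize}
The coefficients are rational if $M$, $b$ and $U$ are.
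\end{proposition}

\begin{proof}
\emph{The automaton.} Choose an integer $K_0$ so large that $\hat\zeta=(\frac12,\dots,\frac12)+\zeta/K_0$ stays in $(0,1)^k$ whenever $|u_1|\le U$. Add a state equal to $t$, and constant states
\[
c=(c_0,c_1,c^-,c^+)\in[0,1]\times[0,1]\times[0,1]^k\times[0,1]^k .
\]
The input is $\xi=(\gamma,t,\hat\zeta,c)$. The automaton acts on points $y=(r,\tau,z,c)\in[0,1]^N$, where $N=3k+4$. For each $e\in\{0,1\}^{2k+2}$ it has the \emph{shifting} polytope of pairs $(y,y')$ in this cube with
\[
r'=2r,\qquad\tau'=\tau,\qquad z'=z,\qquad c'=2c-e .
\]
It also has the \emph{accepting} polytope
\[
y'=y,\qquad r=1,\qquad c_0\ge\tfrac12,\qquad\tau=c_1,\qquad c^-\le z\le c^+ .
\]
We use the specification of Proposition \ref{prop:train}, with the additional condition $\int G\,dt=\omega$. The initial values still to be chosen are $c$ and $\omega$.

Assume that all coordinates of $c$ are irrational. A run starts with $r=\ell>0$, so it makes only finitely many shifts. It can accept only when $r=1$, and then no further shift is possible. Each shift necessarily replaces $c$ by $\operatorname{fr}(2c)$. Thus a run exists if and only if, for some integer $j\ge0$,
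\begin{equation}\label{eq:head}
\ell=2^{-j},\quad\operatorname{fr}(2^jc_0)\ge\tfrac12,\quad
\tau=\operatorname{fr}(2^jc_1),\quad
\operatorname{fr}(2^jc^-)\le z\le\operatorname{fr}(2^jc^+).
\end{equation}
Here $\tau$ is the midpoint of the second quarter of the head, and $z$ is the mean of $\hat\zeta$ on that quarter. The labels of the run, and hence all pulses of the train, are determined by $j$ and $c$.

\emph{Choice of the initial values.} We may assume $0,1\in F$. Enumerate the open intervals with rational endpoints that meet $F$. Inside the $i$-th one, choose inductively a nondegenerate closed interval $J_i\subset(0,1)\setminus F$ which is disjoint from $J_1,\dots,J_{i-1}$ and lies within distance $1/i$ of some point of $F$. This is possible because $F$ is nowhere dense and disjoint from the earlier intervals. Then $|J_i|\to0$, and the points at which the intervals $J_i$ accumulate are exactly those of $F$.

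For each $i$, consider the triples $(a_1,a^-,a^+)\in(0,1)^{2k+1}$ such that $a_1$ lies in the open middle half of $J_i$ and
\[
0<\min_{J_i}\hat\zeta^\phi-a^-<1/i,\qquad 0<a^+-\max_{J_i}\hat\zeta^\phi<1/i .
\]
They form a nonempty open set, which contains a closed dyadic cube $\mathcal Q_i$ of some side $2^{-m_i}$. Choose positive integers $j_i$ with
\[
8\cdot2^{-j_i}<|J_i|/4,\qquad j_{i+1}>j_i+m_i+i .
\]
Prescribe the binary digits of $(c_1,c^-,c^+)$ in positions $j_i+1,\dots,j_i+m_i$ so that
\[
\operatorname{fr}\big(2^{j_i}(c_1,c^-,c^+)\big)\in\mathcal Q_i .
\]
Infinitely many digits remain free, and we choose them to make every coordinate irrational. Finally, put
\[
c_0=\sum_i2^{-j_i-1},\qquad\omega=\sum_i4^{-j_i}.
\]
The number $c_0$ is irrational because $j_{i+1}-j_i\to\infty$. Moreover, $\operatorname{fr}(2^jc_0)\ge\frac12$ exactly when $j$ is one of the $j_i$.

\emph{Verification.} By \eqref{eq:head}, there is one possible train $\mathcal T_i$ for each $i$, and there are no others. Its head has size $2^{-j_i}$, and it lies in $J_i$. When $u_1=\phi$, the last condition in \eqref{eq:head} holds for every $i$. All the $\mathcal T_i$ together then give a solution with $\int G\,dt=\omega$, which proves (i).

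In any solution, the condition $\int G\,dt=\omega$ requires every $\mathcal T_i$ to be present. So $\{s>0\}$ is the union of the open middle halves of their pulses. Its boundary consists of the endpoints of these middle halves, the right ends of the trains, and the points of $F$. This proves (iii).

Finally, the mean of $\hat\zeta$ over a subinterval of $J_i$ lies in the box $[\operatorname{fr}(2^{j_i}c^-),\operatorname{fr}(2^{j_i}c^+)]$. This box contains $\hat\zeta^\phi(J_i)$, and its diameter tends to zero. Letting the $J_i$ tend to a point of $F$, we obtain $\zeta=\zeta^\phi$ on $F$ by continuity. The derivative of $\zeta-\zeta^\phi$ then vanishes a.e.\ on $F$, so $b(u_1-\phi)=0$ a.e.\ on $F$. This proves (ii).
\end{proof}

\step{6) Completion of the proofs.}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Apply Proposition \ref{prop:pin} with $k=1$, $M=0$ and $b=U=1$. Add a control $w$ with $w\ge|u_1|$ and $\int w\,dt=\int|\phi|\,dt$; the right-hand side is one more initial value. The solution in (i) extends with $w=|\phi|$. Every solution has $u_1=\phi$ a.e.\ on $F$ and $\int|u_1|\,dt\le\int_F|\phi|\,dt$, so $u_1=\phi$ a.e.\ on $[0,1]$.

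Write this specification as an elementary constraint system, with affine constraints $h^j\le0$. Divide each pair $(x_i,u_i)$, $i\ne1$, by a large integer, so that the solution in (i) has $|u_i|\le1$. Choose an integer $K_1$ such that $h^j\ge-2K_1$ along that solution. Neither integer depends on $F$ or $\phi$. For each $j$ add a control $u'_j\in[-1,1]$ and its primitive, keeping the swept coordinate last, and set
\[
L=\sum_j\big(h^j(x,u)+K_1(1+u_j')\big)^2 .
\]
Let $g$ be the sum of the squares of the states required to vanish at $t=1$. Now discard the constraints $h^j\le0$ and the terminal constraints, and bound every control by one.

The cost is nonnegative, and it vanishes on the solution in (i) for suitable $u'_j$. Hence optimal processes exist, and all have cost zero. Every process of cost zero satisfies the specification, which gives both assertions.
\end{proof}

\begin{proof}[Proof of c)$\Rightarrow$b) in Theorem \ref{thm:main}]
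We may assume that $Q$ is monic of degree $k\ge1$. Let $-M$ be its companion matrix and let $b$ be a cyclic vector. The $k$ components of $e^{-tM}b$ are linearly independent solutions of $Q(d/dt)y=0$, so they span the solution space. Apply Proposition \ref{prop:pin} with $F=[0,1]\setminus O$ and a bound $U$ for $|\phi|$, and take the cost $\int u_1^2\,dt$.

Consider any admissible process. If $(\alpha,\beta)$ is a component of $O$, then $\zeta=\zeta^\phi$ at $\alpha$ and $\beta$. Variation of constants gives
\[
\int_\alpha^\beta e^{-tM}b\,(u_1-\phi)\,dt=0,\qquad\text{and hence}\qquad\int_\alpha^\beta\phi\,(u_1-\phi)\,dt=0 .
\]
Since also $u_1=\phi$ a.e.\ on $F$, we obtain
\[
\int u_1^2\,dt=\int\phi^2\,dt+\int(u_1-\phi)^2\,dt .
\]
Some admissible process has $u_1=\phi$, so the problem forces $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
Fix a rational $\delta\in(0,\varepsilon/16)$. Let $\Theta$ be the plane rotation by the angle $\vartheta$ with $\cos\vartheta=3/5$ and $\sin\vartheta=4/5$. The ratio $\vartheta/\pi$ is irrational, since $2\cos\vartheta$ is not an algebraic integer. On points $y=(r,\tau,z)\in[0,\delta]\times[0,1]\times[-1,1]^2$, take the automaton with the two polytopes
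\[
\{r'=2r,\ \tau'=\tau,\ z'=\Theta z\},\qquad\{y'=y,\ r=\delta,\ \tau=z_1\},
\]
and the input $(\gamma,t,1,0)$. Minimize $-\int G\,dt$ subject to the specification of Proposition \ref{prop:train}. The data are rational, and all states start at zero.

A run exists exactly when $\ell=\delta2^{-j}$ and $\tau=\cos j\vartheta$ for some $j\ge0$. This gives one candidate train $\mathcal T_j$ for each $j$, and we discard those not contained in $[0,1]$. Their total length is at most $16\delta$, and every open subinterval of $(0,1)$ contains one of them.

The sets of indices of non-overlapping trains form a closed subset of $\{0,1\}^{\mathbb N}$, on which the cost $-\delta^2\sum_j4^{-j}$ is continuous. Hence an optimal process exists. In any optimal process the trains have dense union, since otherwise one more could be inserted.

Let $t$ lie in the closure of none of these trains. Such points have total measure at least $1-16\delta$. Every neighborhood of $t$ meets infinitely many of the trains, whose lengths tend to zero. Therefore every neighborhood of $t$ contains a whole train, and so contains points where $s>0$. Since $s(t)=0$, we have $t\in\partial I_\psi$.
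\end{proof}

\section{Proof of necessity in Theorem \ref{thm:main}}\label{sec:necessity}

The implication b)$\Rightarrow$a) is immediate, so it remains to prove a)$\Rightarrow$c). We first consider, under H1, H3 and H4, the system without a sweeping term:
\begin{equation}\label{eq:convex}
\dot x=f(x,u),\qquad h(x,u)\le0 .
\end{equation}
A process $w=(x,u)$ on a compact interval, with $u$ bounded, is called a \emph{minimizer} if it minimizes the integral of $L$ among the processes with the same initial and final states. A minimizer restricts to a minimizer on each subinterval, and may be replaced there by any minimizer with the same endpoint states. By the \emph{matrices} of the problem we mean $A=D_xf$, $B=D_uf$, $Dh$ and the Hessian of $L$.

\begin{lemma}\label{lem:convex}
There is a nonzero polynomial $Q$, depending only on the matrices, with the following property. For every minimizer $w$ there is a minimizer $\tilde w$ with the same endpoint states such that $Q(d/dt)\tilde w=0$ on some nonempty open subinterval.
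\end{lemma}

\begin{proof}
We use induction on $n+m$, first within the class of problems with $\nabla^2_{uu}L$ positive definite, and then in general. The case $m=0$ is clear. We may pass to subintervals freely. We also use the following fact: given finitely many continuous functions, every interval has a subinterval on which each of them is either identically zero or nowhere zero.

\emph{Reduction.} Suppose that on a subinterval $w$ satisfies an equation
\[
\langle\alpha,x\rangle+\langle\beta,u\rangle=\text{const},\qquad(\alpha,\beta)\ne0 .
\]
If $\beta\ne0$, use it to eliminate one control. If $\beta=0$, use it to eliminate one state, and add the constraint $\langle\alpha,f(x,u)\rangle=0$. Then $w$ is a minimizer of a smaller problem, whose matrices depend only on the original ones and on $(\alpha,\beta)$. Positive definiteness of $\nabla^2_{uu}L$ is preserved. The induction hypothesis gives the conclusion, after multiplying its polynomial by the variable to annihilate constants. We shall use this reduction for only finitely many $(\alpha,\beta)$, determined by the matrices, so one polynomial serves for all of them.

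\emph{Passing to regular times.} Discard the constant components of $h$, and let $\Gamma=\{h\le0\}$. If $\Gamma$ has empty interior, some $h^j$ vanishes on $\Gamma$ and the reduction applies. Otherwise, let $X$ be the projection of $\Gamma$ on the state space. By Fourier--Motzkin elimination, $X$ is defined by finitely many inequalities whose linear parts depend only on $Dh$. Either a nonconstant one is active throughout a subinterval, and the reduction applies, or $x(t)\in\operatorname{int}X$ on a subinterval. The set $\operatorname{int}X$ is the projection of $\operatorname{int}\Gamma$. We may therefore work on an interval $[a,b]$ for which there are $\hat u\in\R^m$ and $\delta>0$ with
\begin{equation}\label{eq:slater}
h^j(x(t),\hat u)\le-\delta\qquad\text{for all }j\text{ and all }t\in[a,b].
\end{equation}

\emph{Multipliers.} Write $\mathcal J=\int_a^bL\,dt$. Let $w'$ range over all solutions of $\dot x'=f(x',u')$ with $x'(a)=x(a)$ and $u'$ bounded. The differences $x'(b)-x(b)$ fill a linear space $V$. The points
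\[
\big(\mathcal J(w')-\mathcal J(w)+r,\ h(w')+\eta,\ x'(b)-x(b)\big),\qquad r\ge0,\quad0\le\eta\in L^\infty,
\]
form a convex subset of $\R\times L^\infty\times V$. It has nonempty interior, since the endpoint map is open onto $V$. By minimality, the origin is not an interior point. Separation gives $\lambda_0\ge0$, a nonnegative vector charge $\mu\in(L^\infty)^*$ and $e\in V$, not all zero, such that
\[
\lambda_0\big(\mathcal J(w')-\mathcal J(w)\big)+\langle\mu,h(w')\rangle+\langle e,x'(b)-x(b)\rangle\ge0\quad\text{for all }w'.
\]
Here $(\lambda_0,\mu)\ne0$, since otherwise $e=0$ as well. Taking $w'=w$ gives $\langle\mu,h(w)\rangle=0$. Hence $\langle\mu,\chi_Eh(w)\rangle=0$ for every measurable set $E$.

The derivative of the left-hand side with respect to $u'$ vanishes at $u$. Since state variations are bounded uniformly by the $L^1$ norm of control variations, it follows that $|\langle\mu,D_uh\,\omega\rangle|\le K_2\|\omega\|_{L^1}$ for some $K_2$ and all $\omega\in L^\infty$. Take $\omega=\chi_E(u-\hat u)$. By \eqref{eq:slater},
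\[
\delta\sum_j\mu_j(E)\le K_2\|u-\hat u\|_\infty|E| .
\]
So $\mu=\nu\,dt$ with $\nu$ bounded. Define $p$ by the first equation below and $p(b)=e$. The vanishing of the derivative and the complementarity relation become, a.e.,
\begin{gather*}
-\dot p=A^Tp+\lambda_0\nabla_xL(w)+D_xh^T\nu,\\
B^Tp+\lambda_0\nabla_uL(w)+D_uh^T\nu=0,\qquad\nu\ge0,\qquad\langle\nu,h(w)\rangle=0 .
\end{gather*}
If $\lambda_0=0$, then $\nu$ is not the zero function. Also $\delta\sum_j\nu_j\le-\langle B^Tp,u-\hat u\rangle$, so $B^Tp$ is not identically zero. In that case we pass to a subinterval on which $B^Tp\ne0$, and therefore $\nu\ne0$ a.e.

\emph{The active set.} For a.e.\ $t$, the point $u(t)$ solves the convex program
\[
\text{minimize }\ \langle p(t),Bu\rangle+\lambda_0L(x(t),u)\quad\text{subject to }h(x(t),u)\le0,
\]
with multiplier $\nu(t)$. Let $\mathcal I(x,p)$ be the set of indices active at every solution of this program. A multiplier of a convex program is complementary to all its solutions, so $\nu_j(t)>0$ implies $j\in\mathcal I(x(t),p(t))$.

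By the Tarski--Seidenberg theorem, $\mathcal I(x,p)$ is determined by the signs of finitely many polynomials in $(x,p)$. Since $x$ and $p$ are continuous, $\mathcal I(x(t),p(t))$ is constant on a subinterval. If it is nonempty there, some $h^j(w)$ vanishes a.e.\ and the reduction applies. Otherwise $\nu=0$ there, and we may take $\lambda_0=1$. On that subinterval,
\begin{equation}\label{eq:extremal}
\dot x=f(x,u),\qquad-\dot p=A^Tp+\nabla_xL(x,u),\qquad B^Tp+\nabla_uL(x,u)=0 .
\end{equation}

\emph{Conclusion.} If $\nabla^2_{uu}L$ is positive definite, the last equation makes $u$ an affine function of $(x,p)$. Then $(x,p)$ solves an affine differential equation whose linear part depends only on the matrices. This completes the induction in the positive definite case, in all dimensions.

In the general case, regard \eqref{eq:extremal}, together with $h\le0$ and a box containing the values of $u$, as a system of the form \eqref{eq:convex} with state $(x,p)$. Among its processes with the same endpoint states as the given one, some process minimizes the integral of $|u|^2$, by weak compactness. The matrices of this auxiliary problem depend only on the original matrices. By the positive definite case, one of its minimizers $(\tilde x,\tilde p,\tilde u)$ is annihilated on a subinterval by a polynomial in $d/dt$ depending only on those matrices.

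By convexity of $L$, every solution of \eqref{eq:extremal} minimizes the integral of $L$ among all solutions of $\dot x=f(x,u)$ with its endpoint states. So $(\tilde x,\tilde u)$ has the same cost as $w$, and it is the required minimizer.
\end{proof}

\begin{proof}[Proof of a)$\Rightarrow$c) in Theorem \ref{thm:main}]
For a face $\Phi$ of $C$, let $\pi_\Phi$ be the orthogonal projection on the linear space parallel to $\Phi$, and let $N_\Phi$ be the normal cone to $C$ on the relative interior of $\Phi$. Consider the system
\begin{equation}\label{eq:face}
\dot x=\pi_\Phi f(x,u),\qquad x\in\Phi,\qquad f(x,u)-\pi_\Phi f(x,u)\in N_\Phi,\qquad h(x,u)\le0 .
\end{equation}
It has the form \eqref{eq:convex}. Its solutions satisfy the sweeping inclusion, because $N_\Phi\subset N_C(x)$ for $x\in\Phi$. Conversely, an admissible process of $(P)$ satisfies \eqref{eq:face} on each interval that it spends in the relative interior of $\Phi$, because $\pi_\Phi$ fixes $\dot x$ and annihilates $N_\Phi$. Let $Q$ be the product, over all faces, of the polynomials given by Lemma \ref{lem:convex}.

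Take an optimal process and any subinterval of $(0,1)$. On a smaller interval the state stays in the relative interior of one face, and there the process is a minimizer for \eqref{eq:face}. Replace it there by the minimizer of Lemma \ref{lem:convex}. The result is again optimal for $(P)$, so its first control component is $\phi$. Hence every subinterval of $(0,1)$ contains an open interval on which $Q(d/dt)\phi=0$. The union of these open intervals is the required set $O$.
\end{proof}

\section{Conclusion}

For polyhedral linear-quadratic sweeping problems with affine mixed constraints, the forced control components are exactly the bounded measurable functions that solve a nontrivial homogeneous constant-coefficient linear equation on a dense open set. One flat wall produces all of them. Even under regular constraints, the junction times can have measure arbitrarily close to one, and there is no universal rate of approximation of optimal controls by step functions. Optimality conditions or numerical methods that rely on isolated, or countably many, changes of contact therefore need assumptions beyond linearity of the data and regularity of the mixed constraints.

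We have not determined the exact class of functions forced under regular constraints with a free endpoint, nor the least dimension in which a junction set of positive measure occurs. Our results concern controls and contact sets. Whether linear data can also force a singular continuous part in the multipliers of \eqref{eq:reform} is not settled here.

\end{document}
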